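\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\trace}{\mathsf{trace}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Reweighting Randomly Sampled Columns: Upper and Lower Bounds for
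Gram Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monte Carlo algorithm for $\bA\bA^T$ samples $c$ columns of $\bA$ with
probabilities proportional to their squared norms, and adds their outer
products with weights that are fixed in advance. We ask how far its two-norm
relative error can be reduced if the weights are chosen after the sampling,
with knowledge of $\bA\bA^T$. For matrices of stable rank $r\geq 2$ and rank
$k$, and for errors $\epsilon\leq\min\{10^{-4},\ln^{-3/2}(3r)\}$, the
worst-case number of samples for a constant success probability is
$\min\{r/\epsilon^2,\ r\sqrt{k}/\epsilon\}$, up to absolute constants. The upper
bound needs only weights between $1/2$ and $3/2$ times the Monte Carlo weights.
The lower bound holds for all real weights and, if $k\geq 2r$, for all
$c\times c$ weight matrices. More precisely, for $r\geq2$ and
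$c\geq r\ln^3(3r)$ we determine the worst-case error, up to absolute constants,
for every prescribed list of singular values. Corresponding bounds follow for
the condition number of columns sampled from a matrix with orthonormal rows.
\end{abstract}

\begin{AM}
68W20, 65C05, 15A18, 60B20, 65F35
\end{AM}

\section{Introduction}
Suppose $c$ columns have been drawn at random from a real matrix $\bA$. How
close to $\bA\bA^T$ is the \emph{best} weighted sum of their outer products? We
answer this question in the two-norm with an upper bound for all matrices, and
with examples that attain the bound once $c$ exceeds the stable rank by a
polylogarithmic factor.

Section~\ref{s_mot} explains where the question comes from, and
Section~\ref{s_over} summarizes the answers. Earlier work is discussed in
Section~\ref{s_lit}, and notation is collected in Section~\ref{s_not}.

\subsection{Motivation}\label{s_mot}
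The Monte Carlo algorithm of Drineas, Kannan and Mahoney \cite{DKM} draws
indices $t_1,\ldots,t_c$ independently, with probabilities $p_1,\ldots,p_n$, and
returns
\begin{equation}\label{e_X}
\bX=w_1A_{t_1}A_{t_1}^T+\cdots+w_cA_{t_c}A_{t_c}^T
\end{equation}
with the \emph{Monte Carlo weights} $w_j=1/(cp_{t_j})$. Its ``optimal''
probabilities are $p_j^{opt}=\|A_j\|_2^2/\|\bA\|_F^2$.

Holodnak and Ipsen \cite{HI} study sums of the form (\ref{e_X}) from two sides.
On the deterministic side, the columns are given and the weights are free. They
characterize when $\bX=\bA\bA^T$ is possible, and they also determine the best
weight matrix in the Frobenius norm \cite[Theorems 2.1 and 2.2]{HI}. On the
probabilistic side, the columns are random and the weights are the Monte Carlo
weights. For the ``optimal'' probabilities and a matrix of stable rank $r$, they
show that
\begin{equation}\label{e_HI}
c\geq \left(2+\tfrac{2\epsilon}{3}\right)\frac{r\,\ln(4r/\delta)}{\epsilon^2}
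\end{equation}
samples give a two-norm relative error of at most $\epsilon\leq1$ with
probability at least $1-\delta$ \cite[Theorem 4.2]{HI}.

We combine the two sides: the columns are random, and the weights are free. This
separates the part of (\ref{e_HI}) that is caused by the sampled columns from
the part that is caused by their weights. Finding the best weights is a
semidefinite program whose input includes $\bA\bA^T$. Our results therefore
concern the representation of a Gram matrix by sampled columns. They do not give
a faster multiplication algorithm.

\subsection{Contributions and Overview}\label{s_over}
Let $k$ be the rank of $\bA$. In this overview, the probabilities are the
``optimal'' ones and the success probability is a constant. The proofs are
collected in Section~\ref{s_proofs}.

\subsubsection{Upper bounds (Section~\ref{s_up})}
Changing each Monte Carlo weight by at most $50$ percent suffices for an error
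$\epsilon$ if
$$c\geq C\,\frac{r}{\epsilon}\,
\min\left\{\sqrt{k},\ \frac1\epsilon+\ln^{3/2}(3r)\right\},$$
where $C$ is an absolute constant (Corollary~\ref{c_up}). Thus no logarithm
multiplies $1/\epsilon^2$, and below $\epsilon=1/\sqrt{k}$ the sampling amount
grows only like $1/\epsilon$. In Theorem~\ref{t_up} the rank is replaced by an
effective dimension $d(c)\leq k$.

\subsubsection{Lower bounds (Section~\ref{s_low})}
For each list of $k\geq2$ positive singular values and each $c\geq r$, we
construct a matrix on which all real weights have a large error
(Theorem~\ref{t_low}). If $2\leq r\leq k/2$, then a second construction also
defeats all non-diagonal weight matrices (Theorem~\ref{t_lowW}).

\subsubsection{Matching bounds (Sections \ref{s_match} and~\ref{s_cond})}
Let $r\geq 2$. Up to absolute constants, the following hold.
\begin{itemize}
\item For prescribed singular values and $c\geq r\ln^3(3r)$, the worst-case
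error with the best weights is $\frac{r}{c}\sqrt{\min\{c/r,\,d(c)\}}$
(Theorem~\ref{t_match}).
\item For prescribed $r$ and $k$, and
$\epsilon\leq\min\{10^{-4},\ln^{-3/2}(3r)\}$, the worst-case number of samples is
$\min\{r/\epsilon^2,\,r\sqrt{k}/\epsilon\}$ (Theorem~\ref{t_count}).
\item For $m$ orthonormal rows and $\epsilon$ in the same range, with $r=k=m$, a
condition number of at most $\sqrt{(1+\epsilon)/(1-\epsilon)}$ requires
$\min\{m/\epsilon^2,\,m^{3/2}/\epsilon\}$ samples in the worst case, and this many
suffice (Corollary~\ref{c_cond}).
\end{itemize}
For larger $\epsilon$ a polylogarithmic gap remains (Remark~\ref{r_gap}). The
constant in the upper bounds is large, and we make no attempt to reduce it.

\subsection{Literature Review}\label{s_lit}
Table~\ref{tt} compares our bounds with the closest ones known to us.

\begin{table}[!ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
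\begin{tabular}{|c|c|c|l|}
\hline
\# samples & Type & Weights & Reference\\
\hline
$\frac{r}{\epsilon^2}\ln(4r)$ & sufficient & Monte Carlo & \cite[Theorem 4.2]{HI}\\
\hline
$\frac{r}{\epsilon}\,k^2$ & sufficient & non-negative & from \cite[Theorem 4]{Hay}\\
\hline
$\frac r\epsilon\min\{\sqrt k,\frac1\epsilon+\ln^{3/2}(3r)\}$ & sufficient &
$[\frac12,\frac32]\times$ Monte Carlo & Corollary~\ref{c_up}\\
\hline
$\frac r\epsilon\min\{\sqrt k,\frac1\epsilon\}$ & necessary & real &
Theorem~\ref{t_count}\\
\hline
\end{tabular}
\end{center}
\caption{Number of columns, sampled with the ``optimal'' probabilities, for a
two-norm relative error $\epsilon$ with constant probability. Absolute constants
are omitted. The last row is a worst-case bound for $r\geq2$ and
$\epsilon\leq10^{-4}$.}\label{tt}
\end{table}

\subsubsection{Gram matrix approximations}
Two-norm bounds for the Monte Carlo weights go back to Rudelson and Vershynin
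\cite{Rud,RV}; see \cite[Section 1.3]{HI} for later ones. Belabbas and Wolfe
\cite{BW} optimize the weights of selected outer products in the Frobenius norm.
If the columns as well as the weights may be chosen, then $O(r/\epsilon^2)$
columns suffice. This was shown by Batson, Spielman and Srivastava \cite{BSS}
for orthonormal rows, and by Cohen, Nelson and Woodruff \cite{CNW} in general.
Corollary~\ref{c_up} reaches the same count with independent samples when
$\epsilon\leq\ln^{-3/2}(3r)$. Lower bounds for graph sparsifiers \cite{BSS,ST}
limit every choice of columns. They cannot produce the term $r\sqrt k/\epsilon$
for arbitrarily small $\epsilon$, because $k(k+1)/2$ well-chosen columns
represent $\bA\bA^T$ exactly, by Carath\'eodory's theorem.

\subsubsection{Reweighting a random sample}
Adjusting sampling weights, within bounds, to fit known totals is called
calibration in survey sampling \cite{DS}. The closest result to ours is due to
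Hayakawa \cite[Theorem 4]{Hay}, who builds on \cite{HLO}. He shows that the mean
of a bounded random vector of dimension $D$ lies, with high probability, within
Euclidean distance $O(D/c)$ of the convex hull of $c$ samples. For outer
products $D=k(k+1)/2$, which gives the second row of Table~\ref{tt}. We reduce
the factor $k^2$ to $\sqrt k$ for the two-norm, and show that $\sqrt k$ is
optimal. Bounds for kernel quadrature with optimized weights \cite{Bach,CSDR}
allow weights of both signs and measure the error in a Hilbert space norm, which
here is the Frobenius norm.

\subsubsection{Origin of the techniques}
We use the localization argument for empirical processes from \cite{BBM}, and
the bound for Gaussian matrices by Bandeira, Boedihardjo and van Handel
\cite{BBH}. The idea of removing the dominant eigenspace of a covariance matrix
before applying \cite{BBH} is due to Bansal, Jiang and Meka \cite{BJM}. Reis and
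Rothvoss \cite{RR} showed that a Gaussian coefficient vector is close, in
Euclidean distance, to one whose matrix sum has small two-norm. Non-negative
weights require closeness in \emph{every coordinate}. The main new ingredient,
Theorem~\ref{t_gauss}, provides this by alternating projections with
thresholding.

\subsection{Notation}\label{s_not}
The matrix $\bA\neq\mathbf 0$ is real $m\times n$, with columns $A_j$, rank $k$,
singular values $\sigma_1\geq\cdots\geq\sigma_k>0$, and stable rank
$r\equiv\|\bA\|_F^2/\|\bA\|_2^2$. We set
$$\lambda_i\equiv\frac{\sigma_i^2}{\|\bA\|_F^2},\qquad
d(x)\equiv\sum_{i=1}^k\min\{1,\,x\lambda_i\},\qquad
\err(\bX)\equiv\frac{\|\bX-\bA\bA^T\|_2}{\|\bA\bA^T\|_2}.$$
Thus $\lambda_1=1/r$, and the \emph{effective dimension} satisfies
$d(x)\leq\min\{k,x\}$. Probabilities are ``nearly optimal'' with parameter
$0<\beta\leq1$ if $p_j\geq\beta p_j^{opt}$ for all $j$. The canonical vectors are
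$e_j$, and $\bS\equiv\begin{pmatrix}e_{t_1}&\cdots&e_{t_c}\end{pmatrix}$ is the
unscaled sampling matrix.

The nuclear norm is $\|\cdot\|_*$, the trace inner product is
$\langle\cdot,\cdot\rangle$, and $\preceq$ is the L\"owner order. The letter $C$
denotes absolute constants, and $x\lesssim y$ means $x\leq Cy$.

\section{Upper bounds for the error with the best weights}\label{s_up}
The first bound depends on the singular values of $\bA$, but not on its
dimensions.

\begin{theorem}\label{t_up}
Let $c\geq1$ columns of $\bA$ be sampled with ``nearly optimal'' probabilities,
and let $0<\delta<1$. With probability at least $1-\delta$ there are weights
\begin{equation}\label{e_box}
\frac{1}{2cp_{t_j}}\leq w_j\leq\frac{3}{2cp_{t_j}},\qquad 1\leq j\leq c,
\end{equation}
for which the matrix $\bX$ in (\ref{e_X}) satisfies
$$\err(\bX)\leq C\,\frac{r}{\beta c}\left(
\min\left\{\sqrt{d(\beta c)},\ \sqrt{\frac{\beta c}{r}}+\ln^{3/2}\frac{3r}{\beta}\right\}
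+\ln\frac2\delta\right).$$
\end{theorem}

\begin{proof} See Section~\ref{s_pup}. \end{proof}

Inserting $d(\beta c)\leq k$ and solving for $c$ gives a bound in the format of
(\ref{e_HI}).

\begin{corollary}\label{c_up}
In the setting of Theorem~\ref{t_up}, let $\epsilon>0$ and
$$c\geq C\,\frac{r}{\beta\epsilon}\left(
\min\left\{\sqrt k,\ \frac1\epsilon+\ln^{3/2}\frac{3r}{\beta}\right\}
+\ln\frac2\delta\right).$$
Then with probability at least $1-\delta$ there are weights (\ref{e_box}) with
$\err(\bX)\leq\epsilon$.
\end{corollary}

In contrast to (\ref{e_HI}), the term that contains the failure probability is
divided by $\epsilon$ rather than $\epsilon^2$.

\section{Lower bounds for all weights}\label{s_low}
The matrices in this section depend on $c$. The first one can have any
prescribed singular values.

\begin{theorem}\label{t_low}
Let $\sigma_1\geq\cdots\geq\sigma_k>0$ with $k\geq2$, and let $c\geq r$. There is a
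matrix $\bA$ with $k$ rows and these singular values that has the following
property. If $c$ columns are sampled with the ``optimal'' probabilities, then with
probability at least $9/10$, all real weights in (\ref{e_X}) give
$$\err(\bX)\geq\frac{1}{600}\,\frac rc\,\sqrt{\min\{c/r,\ d(c)-1\}}.$$
\end{theorem}

\begin{proof} See Section~\ref{s_plow}. \end{proof}

One might hope to do better with the non-diagonal weight matrices of
\cite[Theorem 2.1]{HI}. In the worst case this fails as soon as the rank is twice
the stable rank.

\begin{theorem}\label{t_lowW}
Let $2\leq r\leq k/2$ and $c\geq r$. There is a matrix $\bA$ of stable rank $r$
and rank $k$ that has the following property. If $c$ columns are sampled with the
``optimal'' probabilities, then with probability at least $9/10$, all
$c\times c$ matrices $\bW$ give
$$\err\left((\bA\bS)\,\bW\,(\bA\bS)^T\right)\geq
\frac{1}{600}\,\frac rc\,\sqrt{\min\{c/r,\ k\}}.$$
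\end{theorem}

\begin{proof} See Section~\ref{s_plowW}. \end{proof}

Both theorems hold with $n$ arbitrarily larger than $c$. Indeed, replacing each
column $A_j$ by $\nu$ copies of $A_j/\sqrt\nu$ changes neither $\bA\bA^T$ nor the
distribution of the sampled directions.

\section{Comparison of upper and lower bounds}\label{s_match}
We first fix all singular values, and then only the stable rank and the rank.

\begin{theorem}\label{t_match}
Let $\sigma_1\geq\cdots\geq\sigma_k>0$ and $c$ satisfy $c\geq r\ln^3(3r)$ and
$d(c)\geq2$; the second condition follows from the first if $r\geq2$. Set
$$\Delta\equiv\frac rc\,\sqrt{\min\{c/r,\ d(c)\}},$$
and sample $c$ columns with the ``optimal'' probabilities.
\begin{itemize}
\item For every matrix with these singular values, with probability at least
$9/10$, some weights (\ref{e_box}) give $\err(\bX)\leq C\Delta$.
\item For some matrix with these singular values, with probability at least
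$9/10$, all real weights give $\err(\bX)\geq\Delta/850$.
\end{itemize}
\end{theorem}

\begin{proof} See Section~\ref{s_pmatch}. \end{proof}

\begin{example}
Let $\sigma_i^2=i^{-\alpha}$ for a fixed $\alpha>1$, and $k\geq c$. Then $r$ is
bounded, and $d(c)$ is of order $c^{1/\alpha}$. For large $c$, the worst-case error
with the best weights is therefore of order $c^{-1+1/(2\alpha)}$, with constants
that depend on $\alpha$. The bound (\ref{e_HI}) gives $c^{-1/2}$ for every
$\alpha$.
\end{example}

\begin{theorem}\label{t_count}
Let $2\leq r\leq k$ and $0<\epsilon\leq10^{-4}$. Set
$$c_*\equiv\min\left\{\frac{r}{\epsilon^2},\ \frac{r\sqrt k}{\epsilon}\right\},$$
and sample $c$ columns with the ``optimal'' probabilities.
\begin{itemize}
\item If $c\geq Cc_*$ and $\epsilon\leq\ln^{-3/2}(3r)$, then for every matrix of
stable rank $r$ and rank $k$, with probability at least $9/10$, some weights
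(\ref{e_box}) give $\err(\bX)\leq\epsilon$.
\item If $c\leq10^{-6}c_*$, then for some matrix with $k$ rows, stable rank $r$ and
rank $k$, with probability at least $9/10$, all real weights give
$\err(\bX)>\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof} See Section~\ref{s_pmatch}. \end{proof}

\begin{remark}\label{r_gap}
Some restriction of $c$ and $\epsilon$ is needed in these theorems. For
$\bA=\bI_k$ and $c=\lfloor\frac12k\ln k\rfloor$, the coupon collector's problem shows
that a column is missed with probability tending to one. All weights then give
$\err(\bX)\geq1$. Hence the term $\ln^{3/2}(3r)$ in Theorem~\ref{t_up} with
$\beta=1$ cannot be replaced by $o(\ln r)$. We do not know whether the exponent
$3/2$ can be lowered to $1$.
\end{remark}

\section{Condition number bounds}\label{s_cond}
Let $\bQ$ be $m\times n$ with orthonormal rows. Then $r=k=m$, and the ``optimal''
probabilities are the leverage score probabilities. For the Monte Carlo weights,
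a condition number $\kappa\equiv\sigma_1/\sigma_m$ of at most
$\sqrt{(1+\epsilon)/(1-\epsilon)}$ is guaranteed by
$O(m\ln(2m/\delta)/\epsilon^2)$ samples \cite[Theorem 6.4]{HI}. The next result
gives the corresponding amount for the best scaling of the sampled columns.

\begin{corollary}\label{c_cond}
Let $m\geq2$, $0<\epsilon\leq10^{-4}$, and
$c_*\equiv\min\{m/\epsilon^2,\,m^{3/2}/\epsilon\}$. Sample $c$ columns with leverage
score probabilities, and consider the event that some non-negative diagonal
matrix $\bW$ gives $\bQ\bS\bW^{1/2}$ full row rank and
$$\kappa(\bQ\bS\bW^{1/2})\leq\frac{\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}.$$
If $c\geq Cc_*$ and $\epsilon\leq\ln^{-3/2}(3m)$, then this event has probability at
least $9/10$ for every $\bQ$. If $c\leq10^{-6}c_*$, then it has probability at most
$1/10$ for some $\bQ$.
\end{corollary}

\begin{proof} See Section~\ref{s_pmatch}. \end{proof}

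\section{Proofs}\label{s_proofs}
The upper bound is proved in Section~\ref{s_pup}, the lower bounds in Sections
\ref{s_plow} and~\ref{s_plowW}, and their consequences in Section~\ref{s_pmatch}.

\subsection{Proof of Theorem~\ref{t_up}}\label{s_pup}
We list known inequalities (Lemmas \ref{l_gauss}--\ref{l_emp}), solve a Gaussian
version of the problem (Theorem~\ref{t_gauss}), and transfer the solution to
random samples (Theorem~\ref{t_transfer}).

Throughout, $g$ and $g'$ are standard Gaussian vectors in $\R^c$, and
$\varepsilon_1,\ldots,\varepsilon_c$ are uniform random signs. All of these are
independent of each other and of the sample. Lipschitz constants on $\R^c$ refer
to the Euclidean norm.

\begin{lemma}[Gaussian vectors]\label{l_gauss}
Let $E$ be a finite-dimensional normed space.
\begin{enumerate}
\item If $f:\R^c\to\R$ is $\alpha$-Lipschitz and $\E[f(g)]=0$, then
$\Prob[|f(g)|>x]\leq2\exp(-x^2/(2\alpha^2))$ for $x>0$ \cite[Chapter 1]{LT}.
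\item If $F:\R^c\to E$ is Lipschitz, with derivative $F'$ almost everywhere, then
$\E\|F(g)-\E F(g)\|\leq\frac\pi2\,\E\|F'(g)g'\|$ (Maurey and Pisier
\cite[Theorem 2.2]{Pis}).
\item If $F:\R^c\to E$ is linear and $\bJ$ is a $c\times c$ matrix, then
$\E\|F(\bJ g)\|\leq\|\bJ\|_2\,\E\|F(g)\|$.
\end{enumerate}
\end{lemma}

Part 3 follows from Jensen's inequality, because $\|\bJ\|_2\,g$ is distributed as
$\bJ g$ plus an independent centered Gaussian vector.

\begin{lemma}[Matrix series]\label{l_series}
Let $\bK_1,\ldots,\bK_c$ be symmetric $q\times q$ matrices, and set
$$L\equiv\ln(2q),\qquad \varsigma^2\equiv\Big\|\sum_j\bK_j^2\Big\|_2,\qquad
v^2\equiv\max_{\|\bB\|_F\leq1}\sum_j\langle\bK_j,\bB\rangle^2.$$
\begin{enumerate}
\item Both $\E\|\sum_jg_j\bK_j\|_2$ and $\E\|\sum_j\varepsilon_j\bK_j\|_2$ are at most
$\varsigma\sqrt{2L}$ \cite[Theorem 4.1.1]{Tropp}.
\item $\E\|\sum_jg_j\bK_j\|_2\leq2\varsigma+C\sqrt{v\varsigma}\,L^{3/4}$
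\cite[Theorem 1.2 and (1.10)]{BBH}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Empirical processes]\label{l_emp}
Let $U,U_1,\ldots,U_c$ be independent and identically distributed on a finite set,
and let $\mathcal F$ be a bounded class of real functions on this set. Define
$R\equiv\E\sup_{f\in\mathcal F}\sum_j\varepsilon_jf(U_j)$.
\begin{enumerate}
\item If $\psi:\R\to\R$ is $\alpha$-Lipschitz and $\psi(0)=0$, then symmetrization
and contraction \cite[Chapters 4 and 6]{LT} give
$$\E\sup_{f\in\mathcal F}\sum_j\big(\psi(f(U_j))-\E\psi(f(U))\big)\leq2\alpha R.$$
Moreover, $R\leq\sqrt{\pi/2}\ \E\sup_{f\in\mathcal F}\sum_jg_jf(U_j)$.
\item Suppose all $f\in\mathcal F$ satisfy $\E f(U)=0$, $|f|\leq2$ and
$c\,\E f(U)^2\leq V$. Set $Z\equiv\sup_{f\in\mathcal F}\sum_jf(U_j)$. For $x>0$, with
probability at least $1-e^{-x}$, Bousquet's inequality \cite{Bou} gives
$$Z\leq\E Z+\sqrt{2x(V+4\E Z)}+\tfrac23x\leq2\E Z+\sqrt{2Vx}+3x.$$
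\end{enumerate}
\end{lemma}

Fix $\theta\equiv1/100$. For vectors $u_1,\ldots,u_c\in\R^k$ define
$$\Gamma(u_1,\ldots,u_c)\equiv\E\ \min_{\|y\|_\infty\leq\theta}\
\Big\|\sum_{j=1}^c(g_j-y_j)\,u_ju_j^T\Big\|_2 .$$

\begin{theorem}\label{t_gauss}
Let $\|u_j\|_2\leq1$ for all $j$, and let $1\leq q\leq k$. Denote by $u_j''$ the last
$k-q$ coordinates of $u_j$, and set
$$s^2\equiv\min\Big\{q,\ \Big\|\sum_ju_ju_j^T\Big\|_2\Big\},\qquad
b^2\equiv\sum_j\|u_j''\|_2^2,\qquad L\equiv\ln(2q).$$
Then $\Gamma(u_1,\ldots,u_c)\lesssim s+b+L^{3/2}$.
\end{theorem}

\begin{proof}
Let $\cP x\equiv\sum_jx_ju_ju_j^T$, viewed as a map from $\R^c$ to the $k\times k$
matrices with the trace inner product. The matrix $\bG\equiv\cP^*\cP$ is positive
semi-definite, and $\bG_{jj}=\|u_j\|_2^4\leq1$.

\paragraph{1. Construction of $y$}
For $i\geq0$ set $\tau_i\equiv64^i$ and $\theta_i\equiv\theta\,2^{-i-1}$. Let $\bPi_i$ be
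the orthogonal projector onto the span of the eigenvectors of $\bG$ whose
eigenvalues exceed $\tau_i$. Starting from $h_0\equiv g$, define
$$z_i\equiv\bPi_ih_i,\qquad
(y_i)_j\equiv\max\{-\theta_i,\min\{\theta_i,(z_i)_j\}\},\qquad
h_{i+1}\equiv z_i-y_i.$$
For large $i$ we have $\bPi_i=\mathbf 0$, so $y_i$ and $h_{i+1}$ vanish. The vector
$y\equiv\sum_iy_i$ satisfies $\|y\|_\infty\leq\sum_i\theta_i=\theta$. Summing the
identities $h_i=(\bI-\bPi_i)h_i+y_i+h_{i+1}$ gives $g-y=\sum_i(\bI-\bPi_i)h_i$. Hence
\begin{equation}\label{e_sum}
\Gamma(u_1,\ldots,u_c)\leq\sum_{i\geq0}\E\|\cP(\bI-\bPi_i)h_i\|_2 .
\end{equation}
Projection and the map $z_i\mapsto z_i-y_i$ are odd and $1$-Lipschitz. So every
$h_i$ and $z_i$ is an odd $1$-Lipschitz function of $g$, and has mean zero.

\paragraph{2. Few coordinates are active}
From $\tau_i\bPi_i\preceq\bG$ we get $\|\bPi_ie_j\|_2^2\leq1/\tau_i$. Thus
$(z_i)_j=(\bPi_ie_j)^Th_i$ is a $\tau_i^{-1/2}$-Lipschitz function of $g$, and
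Lemma~\ref{l_gauss}(1) gives
$$\Prob\big[|(z_i)_j|>\theta_i/2\big]\leq2\exp(-\theta_i^2\tau_i/8)=\rho_{i+1},
\qquad\rho_i\equiv2\exp(-\eta\,16^i),\quad\eta\equiv\frac{\theta^2}{512}.$$

Now fix $i$. Define $\chi=\chi(g)\in[0,1]^c$ by $\chi_j\equiv1$ if $i=0$, and
otherwise by
$$\chi_j\equiv\min\Big\{1,\ \max\Big\{0,\ \frac{2|(z_{i-1})_j|}{\theta_{i-1}}-1\Big\}\Big\}.$$
The map $g\mapsto\chi$ is $\theta_i^{-1}$-Lipschitz, and $\E[\chi_j^2]\leq\rho_i$. For
$i=0$ the latter holds because $\rho_0\geq1$.

If $\chi_j(g)<1$, then $|(z_{i-1})_j|<\theta_{i-1}$, so $(h_i)_j$ vanishes in a
neighborhood of $g$. Wherever the Jacobian $\bJ$ of $h_i$ exists, it therefore
satisfies $\bJ=\mathrm{diag}(\chi)\,\bJ$ and $\|\bJ\|_2\leq1$. Apply
Lemma~\ref{l_gauss}(2), and then Lemma~\ref{l_gauss}(3) conditionally on $g$. This
gives
\begin{equation}\label{e_lin}
\E\|\cP(\bI-\bPi_i)h_i\|_2\leq\frac\pi2\,\E\Big\|\sum_j\chi_jg_j'\bR_j\Big\|_2,
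\qquad\bR_j\equiv\cP(\bI-\bPi_i)e_j .
\end{equation}

\paragraph{3. Bounds for the coefficients}
The matrices $\bR_j$ are symmetric and deterministic. Since $\bPi_i$ commutes with
$\bG$, we have $\|\bR_j\|_F^2\leq\bG_{jj}\leq1$. For every $k\times k$ matrix $\bB$,
\begin{equation}\label{e_cov}
\sum_j\langle\bR_j,\bB\rangle^2=\|(\bI-\bPi_i)\cP^*\bB\|_2^2\leq
\min\Big\{\tau_i\|\bB\|_F^2,\ \sum_j(u_j^T\bB u_j)^2\Big\}.
\end{equation}
Let $\bK_j$ be the leading $q\times q$ block of $\bR_j$, and let
$\overline{\bK}_j$ be $\bR_j$ with this block set to zero.

Sum (\ref{e_cov}) over the matrices $\bB=e_le_{l'}^T$ with $\max\{l,l'\}>q$. This
gives
$$\sum_j\|\overline{\bK}_j\|_F^2\leq
\sum_j\Big(\|u_j\|_2^4-\big(\|u_j\|_2^2-\|u_j''\|_2^2\big)^2\Big)\leq2b^2 .$$
Next let $x$ be a unit vector supported on the first $q$ coordinates, and sum
(\ref{e_cov}) over $\bB=e_lx^T$, $1\leq l\leq q$. The result is at most
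$\min\{\tau_iq,\ \sum_j(u_j^Tx)^2\}$. Since $\tau_i\geq1$, it follows that
\begin{equation}\label{e_var}
\Big\|\sum_j\bK_j^2\Big\|_2\leq\tau_is^2 .
\end{equation}
With $\bY_i\equiv\sum_j\chi_jg_j'\bK_j$, the bounds (\ref{e_lin}) and
$\E[\chi_j^2]\leq\rho_i$ imply
$$\E\|\cP(\bI-\bPi_i)h_i\|_2\leq\frac\pi2\left(\E\|\bY_i\|_2+\sqrt{2\rho_i}\,b\right).$$
The series $\sum_i\sqrt{\rho_i}$ is an absolute constant. By (\ref{e_sum}) it remains
to show $\sum_i\E\|\bY_i\|_2\lesssim s+L^{3/2}$.

\paragraph{4. Steps with $\eta\,16^i\geq2L$}
Here the Frobenius norm suffices. By (\ref{e_var}) and $q\leq e^L$,
$$\E\|\bY_i\|_F^2\leq\rho_i\,\trace\Big(\sum_j\bK_j^2\Big)\leq q\rho_i\tau_is^2
\leq2\cdot64^i\exp(-\eta\,16^i/2)\,s^2 .$$
The square roots of these bounds sum to at most $Cs$.

\paragraph{5. Steps with $\eta\,16^i<2L$}
Conditionally on $g$, the matrix $\bY_i$ is a Gaussian series. Its parameters in
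Lemma~\ref{l_series} are $v^2\leq\tau_i$, by (\ref{e_cov}), and
$\varsigma^2=\|\bM\|_2$, where $\bM\equiv\sum_j\chi_j^2\bK_j^2$. We bound $\E\|\bM\|_2$
in terms of its own square root; compare \cite{HT}.

By (\ref{e_var}) we have $\|\E\bM\|_2\leq\rho_i\tau_is^2$. The derivative of $\bM$ in
the direction $g'$ is $2\sum_j\chi_j(\bJ_\chi g')_j\bK_j^2$, where the Jacobian
$\bJ_\chi$ of $\chi$ has norm at most $1/\theta_i$. Also
$\sum_j\chi_j^2\bK_j^4\preceq\bM$, because $\|\bK_j\|_2\leq1$. Lemmas
\ref{l_gauss}(2), \ref{l_gauss}(3) and \ref{l_series}(1) now give
$$\E\|\bM-\E\bM\|_2\leq\frac{\pi}{\theta_i}\,\E\Big\|\sum_j\chi_jg_j'\bK_j^2\Big\|_2
\leq\frac{\pi\sqrt{2L}}{\theta_i}\,\big(\E\|\bM\|_2\big)^{1/2}.$$
An inequality $x\leq x_0+x_1\sqrt x$ implies $x\leq2x_0+x_1^2$. Therefore
$$\E\|\bM\|_2\lesssim\rho_i\tau_is^2+4^iL .$$
Insert this into Lemma~\ref{l_series}(2), with Jensen's inequality and
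$\sqrt v\leq\tau_i^{1/4}=2^{3i/2}$, to obtain
$$\E\|\bY_i\|_2\lesssim(\rho_i\tau_i)^{1/2}s+2^iL^{1/2}
+(\rho_i\tau_i^2)^{1/4}s^{1/2}L^{3/4}+4^iL .$$
The series $\sum_i(\rho_i\tau_i)^{1/2}$ and $\sum_i(\rho_i\tau_i^2)^{1/4}$ are absolute
constants, and the steps under consideration have $2^i\lesssim L^{1/4}$. Their total
contribution is therefore
$$\lesssim s+L^{3/4}+s^{1/2}L^{3/4}+L^{3/2}\lesssim s+L^{3/2}.$$
\end{proof}

The next result turns small changes of Gaussian coefficients into bounded changes
of sample weights.

\begin{theorem}\label{t_transfer}
Let $U,U_1,\ldots,U_c$ be independent and identically distributed on a finite subset
of the unit ball of $\R^k$. Set $\overline\Gamma\equiv\E\,\Gamma(U_1,\ldots,U_c)$, and
let $0<\delta<1$. With probability at least $1-\delta$,
$$\min_{\omega\in[1/2,\,3/2]^c}\ \Big\|c\,\E[UU^T]-\sum_j\omega_jU_jU_j^T\Big\|_2
\leq50\left(\overline\Gamma+\ln(1/\delta)\right).$$
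\end{theorem}

\begin{proof}
Set $x\equiv\ln(1/\delta)$ and $\xi\equiv100(\overline\Gamma+x)$. For symmetric $\bB$
with $\|\bB\|_*\leq1$, write $\varphi_\bB(u)\equiv u^T\bB u$, so that
$|\varphi_\bB(U)|\leq1$.

\paragraph{1. Duality}
Let $\psi(z)\equiv z+|z|/2$, the maximum of $\omega z$ over $1/2\leq\omega\leq3/2$. By
the minimax theorem, the minimum in the statement equals
\begin{equation}\label{e_dual}
\max_{\|\bB\|_*\leq1}\Big(c\,\E\varphi_\bB(U)-\sum_j\psi(\varphi_\bB(U_j))\Big)
=\max_{\|\bB\|_*\leq1}\Big(Z_\bB-\frac c2\,\E|\varphi_\bB(U)|\Big),
\end{equation}
where $Z_\bB\equiv c\,\E\psi(\varphi_\bB(U))-\sum_j\psi(\varphi_\bB(U_j))$.

\paragraph{2. Localization}
Define
$$\cT\equiv\{\bB=\bB^T:\ \|\bB\|_*\leq1,\ c\,\E|\varphi_\bB(U)|\leq\xi\},\qquad
Z\equiv\max_{\bB\in\cT}Z_\bB .$$
We claim that $Z\leq\xi/2$ implies that (\ref{e_dual}) is at most $\xi/2$. For
$\bB\in\cT$ the objective is at most $Z$. Any other $\bB$ has a positive multiple in
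$\cT$ with $c\,\E|\varphi_\bB(U)|=\xi$, at which the objective is at most
$Z-\xi/2\leq0$. The objective is positively homogeneous, so it is non-positive at
$\bB$ as well. This proves the claim.

\paragraph{3. Expected value of $Z$}
Let $R\equiv\E\max_{\bB\in\cT}\sum_j\varepsilon_j\varphi_\bB(U_j)$.
Lemma~\ref{l_emp}(1), applied to $-\psi$ and to the absolute value, gives
$$\E Z\leq3R,\qquad\E\max_{\bB\in\cT}\sum_j|\varphi_\bB(U_j)|\leq\xi+2R .$$
For $\bB\in\cT$ and $\|y\|_\infty\leq\theta$,
$$\sum_jg_j\varphi_\bB(U_j)\leq\Big\|\sum_j(g_j-y_j)U_jU_j^T\Big\|_2
+\theta\sum_j|\varphi_\bB(U_j)| .$$
Minimize over $y$, maximize over $\bB$, and take expected values. Since
$\sqrt{\pi/2}\leq4/3$, we get
$R\leq\frac43\big(\overline\Gamma+(\xi+2R)/100\big)$. Thus
$R\leq2\overline\Gamma+\xi/50$ and $\E Z\leq6\overline\Gamma+0.06\,\xi$.

\paragraph{4. Concentration of $Z$}
For $\bB\in\cT$, the variable $\psi(\varphi_\bB(U))$ lies in $[-1/2,3/2]$, and
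$c\,\E\psi(\varphi_\bB(U))^2\leq\frac94\,c\,\E|\varphi_\bB(U)|\leq\frac94\xi$. By
Lemma~\ref{l_emp}(2), with probability at least $1-\delta$,
$$Z\leq12\overline\Gamma+0.12\,\xi+\sqrt{4.5\,\xi x}+3x
\leq12\overline\Gamma+7.5\,x+0.37\,\xi\leq\xi/2 .$$
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_up}}
Multiplying $\bA$ by the transpose of its left singular vector matrix changes
neither the column norms nor the errors. So assume that $\bA$ has $k$ rows and
$\bA\bA^T=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_k^2)$. Set
$$U_j\equiv\sqrt{\frac{\beta}{p_{t_j}}}\ \frac{A_{t_j}}{\|\bA\|_F}.$$
Then $\|U_j\|_2\leq1$ and
$\E[U_jU_j^T]=\beta\,\mathrm{diag}(\lambda_1,\ldots,\lambda_k)$. The weights
$w_j=\omega_j/(cp_{t_j})$ give
$$\err(\bX)=\frac{r}{\beta c}\,\Big\|c\,\E[UU^T]-\sum_j\omega_jU_jU_j^T\Big\|_2 .$$
By Theorem~\ref{t_transfer} and $1+\ln(1/\delta)\lesssim\ln(2/\delta)$, it suffices to
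prove the two bounds below.

\paragraph{1. Show: $\overline\Gamma\lesssim1+\sqrt{d(\beta c)}$}
Let $q$ be the number of indices with $\beta c\lambda_i\geq1$, or $q=1$ if there are
none. Then $q\leq1+d(\beta c)$ and
$\E[b^2]=\sum_{i>q}\beta c\lambda_i\leq d(\beta c)$. Now apply Theorem~\ref{t_gauss}
with $s\leq\sqrt q$ and $L^{3/2}\lesssim\sqrt q$.

\paragraph{2. Show: $\overline\Gamma\lesssim\sqrt{\beta c/r}+\ln^{3/2}(3r/\beta)$}
For a fixed sample, an orthogonal transformation moves all $U_j$ into the first
$q=\min\{k,c\}$ coordinates and leaves $\Gamma$ unchanged. Theorem~\ref{t_gauss} with
$b=0$ gives
$$\overline\Gamma\lesssim\sqrt S+\ln^{3/2}(2c),\qquad
S\equiv\E\Big\|\sum_jU_jU_j^T\Big\|_2 .$$
As in \cite{Rud}, symmetrization and Lemma~\ref{l_series}(1), applied in these $q$
coordinates, give $S\leq\beta c/r+2\sqrt{2\ln(2c)\,S}$. Hence
$S\leq2\beta c/r+8\ln(2c)$. Finally use
$\ln(2c)\leq\ln(3r/\beta)+\ln(1+\beta c/r)$ and $\ln^{3/2}(1+x)\lesssim\sqrt x$.

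\subsection{Proof of Theorem~\ref{t_low}}\label{s_plow}
Scale so that $\|\bA\|_F=1$. Then column $j$ is sampled with probability
$\|A_j\|_2^2$. Set
$$N\equiv c\lambda_1=c/r\geq1,\qquad\ell\equiv\lceil100N\rceil\leq101N .$$
Both lower bounds use a family of columns that share the direction $e_1$.

Let $\mu_1,\ldots,\mu_k\geq0$ sum to one, and let $a_1=0$ and
$a_2,\ldots,a_k\in[0,1]$. In $\R^k$ define $f_i\equiv a_ie_i$,
$f\equiv\sum_i\mu_if_i$, and the \emph{hub columns}
$$H_i\equiv\sqrt{\lambda_1\mu_i}\,(e_1+f_i-f),\qquad1\leq i\leq k .$$
Since $\sum_i\mu_i(f_i-f)=0$, we have
\begin{equation}\label{e_hub}
\sum_iH_iH_i^T=\lambda_1e_1e_1^T+\bC,\qquad
\bC\equiv\lambda_1\Big(\sum_i\mu_ia_i^2\,e_ie_i^T-ff^T\Big)\succeq\mathbf 0 .
\end{equation}
The vectors $f_i$ and $f$ are non-negative, orthogonal to $e_1$, and of norm at most
one. Hence $\|H_i\|_2^2\leq3\lambda_1\mu_i$, and the expected number of times that
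$H_i$ is sampled is at most $3N\mu_i$.

\begin{lemma}\label{l_hub}
Let $\bA$ consist of the hub columns and of further columns that are orthogonal to
$e_1$, with $\|\bA\|_F=1$ and $\|\bA\|_2^2=\lambda_1$. Let $\cO$ index the sampled hub
columns, let $\mathcal V$ be their span, and set $\Lambda\equiv\dist(e_1,\mathcal V)$.
\begin{enumerate}
\item All real weights in (\ref{e_X}) give $\err(\bX)\geq\Lambda$. If the further
columns are also orthogonal to the hub columns, then
$\err((\bA\bS)\bW(\bA\bS)^T)\geq\Lambda$ for all $\bW$.
\item The distance satisfies
$$4\Lambda^2\geq\min_x\Big\{\Big(1-\sum_{i\in\cO}x_i\Big)^2
+\sum_{i\in\cO}a_i^2(x_i-\mu_i)^2\Big\}+\sum_{i\notin\cO}a_i^2\mu_i^2 .$$
\item Let $I\subseteq\{2,\ldots,k\}$ satisfy $\mu_i=1/\ell$ for $i\in I$, and let
$h\equiv\sum_{i\in I}a_i^2>0$. Then $\Lambda\geq\sqrt h/(300N)$ with probability at
least $9/10$.
\end{enumerate}
\end{lemma}

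\begin{proof}
By (\ref{e_hub}), $\bA\bA^Te_1=\lambda_1e_1$. For weights as in (\ref{e_X}), the vector
$\bX e_1$ lies in $\mathcal V$. For a general $\bW$, under the additional assumption,
it differs from a vector in $\mathcal V$ by a vector orthogonal to both $\mathcal V$ and
$e_1$. In either case $\|\bX e_1-\lambda_1e_1\|_2\geq\lambda_1\Lambda$, which is part 1.

The matrix $\bI_k+fe_1^T$ has norm at most $2$. It maps $e_1$ to $e_1+f$, and
$e_1+f_i-f$ to $e_1+f_i$. So $2\Lambda$ is at least the distance from $e_1+f$ to the
span of the vectors $e_1+f_i$, $i\in\cO$. Writing this distance in coordinates gives
part 2.

In part 3, each $i\in I$ belongs to $\cO$ with probability at most
$3N/\ell\leq0.03$. By Markov's inequality, $\sum_{i\in I\setminus\cO}a_i^2\geq h/2$ with
probability at least $0.94$. Part 2 then gives
$\Lambda\geq\sqrt{h/2}/(2\ell)\geq\sqrt h/(300N)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_low}}
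We will choose the parameters so that
\begin{equation}\label{e_fit}
\lambda_1\mu_ia_i^2\leq\lambda_i,\qquad2\leq i\leq k .
\end{equation}
By (\ref{e_hub}), the matrix $\mathrm{diag}(0,\lambda_2,\ldots,\lambda_k)-\bC$ is then
positive semi-definite, with zero first row. Append the columns of its square root to
the hub columns. The resulting matrix has
$\bA\bA^T=\mathrm{diag}(\lambda_1,\ldots,\lambda_k)$, and Lemma~\ref{l_hub} applies.

Set $\gamma_i\equiv\min\{1,c\lambda_i\}$ and $d'\equiv d(c)-1=\sum_{i\geq2}\gamma_i$. Split
the indices $2,\ldots,k$ into $I\equiv\{2,\ldots,\min\{k,\ell+1\}\}$ and its complement
$I'$, and set $h\equiv\sum_{i\in I}\gamma_i$ and $h'\equiv d'-h$. We must show that
$\Lambda\geq\sqrt{\min\{N,d'\}}/(600N)$ with probability at least $9/10$.

\paragraph{Case $h\geq\min\{N,d'/2\}$}
Here the error comes from columns that are missed. Take $\mu_i=1/\ell$ and
$a_i^2=\gamma_i$ for $i\in I$. Put the remaining mass on $\mu_1$, and set all other
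parameters to zero. Condition (\ref{e_fit}) holds because $\lambda_1/\ell\leq1/c$. The
claim follows from Lemma~\ref{l_hub}(3) and $h\geq\frac12\min\{N,d'\}$.

\paragraph{Case $h<\min\{N,d'/2\}$}
Here the error comes from sampled columns that must carry too much weight. We have
$h'>d'/2>h$, so $I'$ is not empty and $|I|=\ell$. The $\gamma_i$ are non-increasing. For
$i\in I'$ this gives $\gamma_i\leq h/\ell<1$, and hence $\gamma_i=c\lambda_i$. Take
$$\mu_i=\gamma_i/h'\leq1/\ell,\qquad a_i^2=a^2\equiv\min\{1,\,h'/N\},\qquad i\in I',$$
and set all other parameters to zero. Condition (\ref{e_fit}) holds because
$\lambda_1\mu_ia^2\leq\lambda_1\gamma_i/N=\lambda_i$.

The expected number of samples that are hub columns is at most $3N$. With probability
at least $9/10$ we thus have $|\cO|\leq30N$, and therefore
$\sum_{i\in\cO}\mu_i\leq0.3$. Since $\cO\subseteq I'$, the Cauchy--Schwarz inequality
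gives, for every $x$,
\begin{eqnarray*}
0.7&\leq&\Big(1-\sum_{i\in\cO}x_i\Big)+\sum_{i\in\cO}(x_i-\mu_i)\\
&\leq&\Big(1+\frac{|\cO|}{a^2}\Big)^{1/2}
\Big(\Big(1-\sum_{i\in\cO}x_i\Big)^2+a^2\sum_{i\in\cO}(x_i-\mu_i)^2\Big)^{1/2}.
\end{eqnarray*}
The first factor is at most $\sqrt{31N}/a$. By Lemma~\ref{l_hub}(2),
$$\Lambda\geq\frac{0.35\,a}{\sqrt{31N}}=\frac{0.35}{\sqrt{31}}\,
\frac{\sqrt{\min\{N,h'\}}}{N}\geq\frac{\sqrt{\min\{N,d'\}}}{600N}.$$

\subsection{Proof of Theorem~\ref{t_lowW}}\label{s_plowW}
Keep $\lambda_1=1/r$, $N$ and $\ell$ as in Section~\ref{s_plow}. Set
$h\equiv\min\{\ell-1,\ k-\lceil r\rceil\}$. From $k\geq2r\geq4$ we get
$h\geq\min\{N,k/4\}$. Take $\mu_i=1/\ell$ and $a_i=1$ for $i\in I\equiv\{2,\ldots,h+1\}$.
Put the remaining mass on $\mu_1$, and set all other parameters to zero.

The matrix $\bC$ in (\ref{e_hub}) is supported on $I\times I$. There it equals
$\frac{\lambda_1}{\ell}(\bI_h-\frac1\ell\mathbf 1\mathbf 1^T)$, where $\mathbf 1$ is the
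vector of ones. Since $h<\ell$, this block is positive definite, and
$\trace(\bC)<\lambda_1$. Append the columns $\sqrt\lambda\,e_i$, $h+2\leq i\leq k$, where
$$\lambda\equiv\frac{1-\lambda_1-\trace(\bC)}{k-1-h}.$$
We have $\lambda>0$ because $\lambda_1\leq1/2$, and $\lambda\leq\lambda_1$ because
$k-1-h\geq r-1$. Thus $\|\bA\|_F=1$, $\|\bA\|_2^2=1/r$, and $\bA$ has rank $k$. The
appended columns are orthogonal to $e_1$ and to the hub columns. Parts 1 and 3 of
Lemma~\ref{l_hub} complete the proof.

\subsection{Proofs for Sections \ref{s_match} and~\ref{s_cond}}\label{s_pmatch}

\subsubsection*{Proof of Theorem~\ref{t_match}}
The assumptions give $\ln^{3/2}(3r)\leq\sqrt{c/r}$ and $\min\{c/r,d(c)\}\geq1$. So the
upper bound is Theorem~\ref{t_up} with $\beta=1$ and $\delta=1/10$. The lower bound
follows from Theorem~\ref{t_low} and $d(c)-1\geq d(c)/2$. If $r\geq2$ and $c\geq r$, then
$c\sum_{i\geq2}\lambda_i\geq c\lambda_1\geq1$, which implies $d(c)\geq2$.

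\subsubsection*{Proof of Theorem~\ref{t_count}}
The upper bound is Corollary~\ref{c_up} with $\beta=1$ and $\delta=1/10$. For the lower
bound take $\lambda_1=1/r$ and $\lambda_2=\cdots=\lambda_k=(1-1/r)/(k-1)\leq1/r$. If
$c\geq r$, then
$$d(c)-1=\min\{k-1,\ c(1-1/r)\}\geq\tfrac12\min\{k,\ c/r\}.$$
By Theorem~\ref{t_low}, with probability at least $9/10$ all weights give
$$\err(\bX)\geq\frac1{850}\min\left\{\sqrt{\frac rc},\ \frac{r\sqrt k}{c}\right\}.$$
This exceeds $\epsilon$ if $r\leq c\leq10^{-6}c_*$. At $c=\lceil r\rceil\leq3r/2$ it
exceeds $10^{-4}$. The matrix for $c=\lceil r\rceil$ also covers every $c<r$, because
discarding samples cannot decrease the smallest attainable error.

\subsubsection*{Proof of Corollary~\ref{c_cond}}
Let $\bX=(\bQ\bS)\bW(\bQ\bS)^T$. If $\|\bX-\bI_m\|_2\leq\epsilon$, then the condition
number bound holds. Conversely, if that bound holds, then a positive multiple of $\bX$
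has all eigenvalues in $[1-\epsilon,1+\epsilon]$. The event in the corollary is therefore
the event that some non-negative weights give $\err(\bX)\leq\epsilon$. Now apply
Theorem~\ref{t_count} with $r=k=m$. Its lower bound matrix has $m$ rows and $m$ equal
singular values, so it has orthonormal rows after scaling.

\end{document}
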